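# BOUNDED INFORMATION LOSS WITHOUT IDENTIFIABILITY IN PROBABILISTIC NEURAL NETWORKS WITH POSITIVE PRODUCT COMPONENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of a probabilistic neural network computes the posterior probabilities of the components of a mixture fitted to unlabelled data. The known bound on its information loss requires accurate components, and estimating these can be exponentially expensive or impossible. We replace this requirement by accuracy of the mixture density.

Consider two mixtures of discrete product distributions with $R$ components in total, all univariate probabilities at least $\tau$, and $L_1$ distance at most $h$. We prove that the square roots of their posterior vectors agree up to a rotation, with mean squared error $O(R^{5/2}h)$. The rotation depends on exceptional inputs, whose number is polynomial in $R$, $1/\tau$ and $\ln(1/h)$ in any dimension. For normal components with one common covariance matrix there are no exceptional inputs. We assume neither separation nor identifiability, and the order in $h$ is optimal.

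Consequently, every transform that nearly preserves information in the fitted model also does so in the true model, once the exceptional inputs are appended to it. For fixed $R$ and $\tau$, a discretized maximum-likelihood layer with enough components, trained on $k\ge N$ samples of $N$ inputs, loses $O(\sqrt{N/k})$ in this sense, up to logarithmic factors. We prove a matching lower bound for all unsupervised designs with at most a small multiple of $N$ output bits.

## 1 Introduction

In a probabilistic neural network the class-conditional distributions are mixtures of shared components, and each component is represented by a neuron. The posterior probabilities of the components carry all the information about the classes (cf. [18]). Grim [10] proved that this property is fault tolerant. If each neuron computes $\ln[w(m|x)+w(m)\delta]$ with an error smaller than $\epsilon$, then the information loss is below $\delta+2\epsilon$, so the neurons can be discretized. Quantization of a known posterior has since been analyzed in great detail (cf. [1], [4], [12]).

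These results concern the true posterior. In the hybrid scheme of [10], however, the components are fitted to unlabelled data by maximum likelihood. This gives an accurate mixture density, but the components may remain far from the true ones. For $M$ normal components their minimax estimation error from $k$ samples is of order at least $k^{-1/(4M-2)}$ (cf. [7], [11]). Product components need not be identifiable at all, and when they are, identification can require $\exp(\Omega(M))$ samples [9]. The guarantee of [10] therefore does not cover the network that is actually trained.

The closest result known to us is due to Ge, Tang, Fan and Jin [8]. They justify unsupervised maximum likelihood under the hypothesis that an accurate density implies an accurate joint law with the latent or class variable. For normal mixtures they verify it when the centres are well separated. Recent bounds on the recovery of components are likewise governed by separation [14]. In other model families, close distributions are known to be compatible with dissimilar representations [15]. For exact linear relations among product tensors there is a rigidity theorem which allows a few exceptional factors [13], but it gives no stability estimate.

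In the present paper we show that a different object can be recovered stably. It is the vector of *square roots* of the posterior probabilities, taken up to an orthogonal transformation. For positive product components, and for normal components with a common covariance, its mean squared error is linear in the error of the density. The constant is polynomial in the number of components and does not depend on the dimension, the weights or the distances between components. In the product case the transformation depends on a set of exceptional inputs, which cannot be avoided.

We fix the setting in Sec. 2 and prepare the tools in Sec. 3–4. The rotation property is proved in Sec. 5 and applied to estimated and discretized layers in Sec. 6. Sec. 7 contains the lower bounds.

## 2 True and estimated mixtures

Let $X=(X_1,\dots,X_N)$ have the true density $p$, and let $\hat p$ be an estimate:

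$$p(x)=\sum_{m=1}^{M}w(m)f(x|m),\qquad \hat p(x)=\sum_{m=1}^{\hat M}\hat w(m)\hat f(x|m),\qquad R=M+\hat M .$$

We assume

$$\|p-\hat p\|_1\le h,\qquad 0<h\le 1/2, \tag{1}$$

and one of the following conditions.

**(P)** Each $X_n$ takes finitely many values. All $R$ components are product distributions whose univariate probabilities are at least $\tau>0$.

**(G)** All $R$ components are normal densities on $\mathbb R^N$ with the same nonsingular covariance matrix.

We write $w(m|x)=w(m)f(x|m)/p(x)$ and define the *amplitude vector*

$$a(x)=\big(\sqrt{w(1|x)},\dots,\sqrt{w(M|x)},0,\dots,0\big)\in\mathbb R^R .$$

The unit vector $\hat a(x)\in\mathbb R^R$ is obtained from $\hat p$ in the same way. For a set $V$ of inputs, $a(x_V)$ and $\hat a(x_V)$ denote the amplitude vectors of the marginal mixtures on $V$.

Let $\mathcal M$ be the random index of the true component. For a function $W$ of $X$, the information loss is

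$$L(W)=I(X;\mathcal M)-I(W;\mathcal M)=I(X;\mathcal M\,|\,W).$$

The same quantity computed in the estimated model is the *nominal loss* $\hat L(W)$. If a class variable $\Omega$ has shared components, that is, if $\Omega$ and $X$ are independent given $\mathcal M$, then

$$I(X;\Omega)-I(W;\Omega)=I(X;\Omega\,|\,W)\le L(W). \tag{2}$$

Thus a bound on $L(W)$ applies to all such classification problems at once.

We list all the components as $f_1,\dots,f_R$ and write

$$p-\hat p=\sum_{j=1}^R\nu_jf_j,\qquad \sum_j|\nu_j|=2 .$$

Products and elementary functions of vectors are taken coordinatewise. We denote the Euclidean norm by $|\cdot|$, and the trace and Hilbert–Schmidt norms by $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$. The letter $C$ stands for absolute constants.

## 3 Auxiliary inequalities

The first lemma bounds one value of an exponential sum by a Gaussian average, in any dimension. Inequalities of this type on the real line are due to Borwein and Erdélyi [6]. The proof uses the familiar fact that a perturbed identity matrix has high rank (cf. [2]).

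**Lemma 3.1**
Let $Z(\xi)=\sum_{i=1}^r c_ie^{\langle\theta_i,\xi\rangle}$ be a real exponential sum and let $\gamma$ be a centred normal vector. If $G$ is a Borel set with $\Pr\{\gamma\notin G\}\le 1/(8r^2)$, then

$$|Z(0)|\le 8r\,E\{|Z(\gamma)|\,1_G(\gamma)\}.$$

**Proof.** Let $\zeta_1,\dots,\zeta_{2r}$ be independent copies of $\gamma/\sqrt2$. The matrix with entries $Z(\zeta_i-\zeta_l)$ has rank at most $r$ and constant diagonal $Z(0)$. On its kernel, which has dimension at least $r$, its off-diagonal part acts as multiplication by $-Z(0)$. That part therefore has trace norm at least $r|Z(0)|$, and so

$$r|Z(0)|\le\sum_{i\ne l}|Z(\zeta_i-\zeta_l)|.$$

Each difference on the right is distributed as $\gamma$. With probability at least $1/2$, all of them lie in $G$. Taking the expectation on this event, we obtain $r|Z(0)|/2\le4r^2E\{|Z(\gamma)|1_G(\gamma)\}$. ∎

The second lemma is a standard argument of quantum information theory (cf. [17]).

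**Lemma 3.2**
Let $q,\hat q\ge0$ be integrable functions on a measure space, and let $a,\hat a$ take values in the unit sphere of $\mathbb R^R$. Let $D$ be the operator with kernel

$$\sqrt{q(x)q(y)}\,\langle a(x),a(y)\rangle-\sqrt{\hat q(x)\hat q(y)}\,\langle\hat a(x),\hat a(y)\rangle .$$

Then $\int q\,|a-O\hat a|^2\le4\|D\|_{\rm tr}$ for some orthogonal matrix $O$.

**Proof.** Define $A:\mathbb R^R\to L_2$ by $Av=\sqrt q\,\langle a,v\rangle$, and put $H=AA^*$. Define $\hat A$ and $\hat H$ analogously, so that $D=H-\hat H$. By polar decomposition,

$$\begin{aligned}\min_O\int|\sqrt q\,a-\sqrt{\hat q}\,O\hat a|^2&=\operatorname{tr}H+\operatorname{tr}\hat H-2\|\hat H^{1/2}H^{1/2}\|_{\rm tr}\\&\le\|H^{1/2}-\hat H^{1/2}\|_{\rm HS}^2\le\|D\|_{\rm tr}.\end{aligned}$$

The last step is the Powers–Størmer inequality [16]. Since $a$ and $O\hat a$ are unit vectors,

$$\sqrt q\,|a-O\hat a|\le|\sqrt q\,a-\sqrt{\hat q}\,O\hat a|+|\sqrt q-\sqrt{\hat q}|\le2|\sqrt q\,a-\sqrt{\hat q}\,O\hat a| .\qquad∎$$

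We also need the following theorem of Zaitsev [19], stated in the coupling form given by the Strassen–Dudley theorem. Its bound does not depend on the number of summands.

**Theorem 3.3 (Zaitsev)**
Let $\xi$ be a sum of independent centred random vectors of length at most $\beta$ in a Euclidean space of dimension $d$. For every $t>0$ there is a coupling of $\xi$ with a centred normal vector $\gamma$ such that

$$\Pr\{|\xi-\gamma|>t\}\le C_0d^{5/2}\exp\{-t/(C_0d^{5/2}\beta)\},$$

where $C_0$ is an absolute constant.

## 4 Exceptional inputs

In this section we assume (P) and write $f_j(x)=\prod_nf_{jn}(x_n)$. We put

$$\lambda=h/R,\qquad \Lambda=\ln(1/\lambda)>1 .$$

Join two components $j,l$ by an edge if $\sum_x\sqrt{f_j(x)f_l(x)}\ge\lambda$. The connected parts of this graph will be called *clusters*.

Consider one cluster and number its members $1,\dots,r$. For a set $A$ of inputs we define a norm on $\mathbb R^r$ by

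$$\|b\|_A=\sum_{x_A}\Big|\sum_{j=1}^rb_jf_j(x_A)\Big|+\lambda\sum_{j=1}^r|b_j| . \tag{3}$$

It increases with $A$. We write $\|b\|_{\rm all}$ when $A$ contains all inputs. For an input $n$ and a symbol $\alpha$ we introduce the vectors

$$d_n(\alpha)=\big(f_{jn}(\alpha)-f_{1n}(\alpha)\big)_{j\le r},\qquad u_n(\alpha)=d_n(\alpha)/f_{1n}(\alpha).$$

**Lemma 4.1**
Let $\nu_{\mathcal K}$ be the restriction of $\nu$ to the cluster $\mathcal K$. Then

$$\sum_{\mathcal K}\|\nu_{\mathcal K}\|_{\rm all}\le6h . \tag{4}$$

In each cluster of size $r$,

$$\sum_n\max_\alpha\|d_n(\alpha)\|_\infty^2\le2r^2\Lambda . \tag{5}$$

**Proof.** Fix $x$ and let $l$ maximize $|\nu_l|f_l(x)$. Writing $\sum'$ for the sum over all $j$ outside the cluster of $l$, we have

$$\sum_{\mathcal K}\Big|\sum_{j\in\mathcal K}\nu_jf_j(x)\Big|\le|p(x)-\hat p(x)|+2{\sum}'|\nu_j|f_j(x).$$

Moreover, $|\nu_j|f_j(x)\le\sqrt{|\nu_j\nu_l|f_j(x)f_l(x)}$. Summation over $x$ therefore gives at most $h+2\lambda(\sum_j|\nu_j|^{1/2})^2\le5h$. The second term of (3) contributes $2\lambda\le h$ in total, which proves (4).

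For an edge $jl$ put $B_n=\sum_\alpha\sqrt{f_{jn}(\alpha)f_{ln}(\alpha)}$. Since $\prod_nB_n\ge\lambda$, we have $\sum_n(1-B_n)\le\Lambda$. Also $|f_{jn}(\alpha)-f_{ln}(\alpha)|^2\le2(1-B_n)$. The Cauchy–Schwarz inequality over the edges of a spanning tree yields (5). ∎

Given a set $S$ of inputs, we define the multiplier norm

$$[v]_S=\max_{b\ne0}\|vb\|_S/\|b\|_S .$$

It satisfies $[vv']_S\le[v]_S[v']_S$, so power series can be estimated term by term. The next lemma makes all inputs outside $S$ small in this norm.

**Lemma 4.2**
For each cluster of size $r$ and each $0<\eta\le1/2$ there is a set $S$ with $|S|\le Cr^2R^2\Lambda^3/(\tau\eta)^2$ such that

$$[u_n(\alpha)]_S\le\eta\qquad\text{for all } n\notin S\text{ and all }\alpha .$$

**Proof.** Put $\kappa=\tau\eta/(2R)$ and $\theta=\kappa^2/(16\Lambda)$. Let $A_0$ consist of the inputs with $\max_\alpha\|d_n(\alpha)\|_\infty>\kappa/4$. By (5), $|A_0|\le32r^2\Lambda/\kappa^2$.

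We first show that for each $A\supset A_0$ there is a set $B$, disjoint from $A$, such that $|B|\le Cr\Lambda/\theta$ and

$$\|d_n(\alpha)\,b\|_A\le\kappa\|b\|_{A\cup B}\qquad\text{for all } b,\ \alpha\text{ and } n\notin A\cup B. \tag{6}$$

Start with $B=\emptyset$ and the matrix $Q=\lambda^2I$. Suppose that some $i\notin A\cup B$ has a symbol $\alpha_i$ for which $d_i=d_i(\alpha_i)$ satisfies $d_i^TQ^{-1}d_i>\theta$. Then add $i$ to $B$, add $d_id_i^T$ to $Q$, and repeat. Each step multiplies $\det Q$ by more than $1+\theta$. By (5), the diagonal entries of $Q$ never exceed $\lambda^2+2r^2\Lambda$. Hadamard's inequality gives the bound on $|B|$.

When the procedure stops, take $d=d_n(\alpha)$ with $n\notin A\cup B$. Put $c_i=d_i^TQ^{-1}d$ and $v=\lambda Q^{-1}d$. Then

$$d=\sum_{i\in B}c_id_i+\lambda v,\qquad \sum_{i\in B} c_i^2+|v|^2=d^TQ^{-1}d\le\theta .$$

Under $f_j$, the statistic

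$$g_0(x_B)=\sum_{i\in B}c_i\big(1\{x_i=\alpha_i\}-f_{1i}(\alpha_i)\big)$$

has mean equal to the $j$-th coordinate of $d-\lambda v$. As $|v|\le\kappa/4$, this mean is at most $\kappa/2$ in absolute value. Let $g$ be $g_0$ truncated to $[-\kappa,\kappa]$. By Hoeffding's inequality, truncation changes the mean by at most

$$\int_{\kappa/2}^\infty2e^{-2t^2/\theta}\,dt\le\frac\theta\kappa\,e^{-\kappa^2/(2\theta)}\le\frac{\lambda\kappa}{4}.$$

Hence the mean $\bar g_j$ of $g$ under $f_j$ differs from the $j$-th coordinate of $d$ by at most $\lambda\kappa/2$. By the product structure,

$$\sum_{x_A}\Big|\sum_jb_j\bar g_jf_j(x_A)\Big|\le\kappa\sum_{x_{A\cup B}}\Big|\sum_jb_jf_j(x_{A\cup B})\Big| .$$

Replacing $\bar g$ by $d$ and adding the second term of (3) costs at most $(\lambda\kappa/2+\lambda\kappa/4)\sum_j|b_j|$. This proves (6).

Iterating, we obtain sets $A_{i+1}=A_i\cup B_i$. Let $K_i$ be the unit ball of the norm dual to $\|\cdot\|_{A_i}$. These balls increase and lie between $[-\lambda,\lambda]^r$ and $[-2,2]^r$. The largest determinant $J_i$ formed by $r$ vectors of $K_i$ therefore lies between $\lambda^r$ and $(2\sqrt r)^r$. It follows that $J_{i+1}\le2J_i$ for some $i\le Cr\Lambda$.

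By Cramer's rule, every vector of $K_{i+1}$ has coordinates of modulus at most $2$ in a basis attaining $J_i$. Thus $\|b\|_{A_{i+1}}\le2R\|b\|_{A_i}$ for all $b$. With $S=A_{i+1}$ and $n\notin S$, inequality (6) gives

$$\|d_n(\alpha)b\|_S\le2R\|d_n(\alpha)b\|_{A_i}\le2R\kappa\|b\|_S=\tau\eta\|b\|_S .$$

Finally, $f_{1n}(\alpha)\ge\tau$ and $|S|\le Cr^2\Lambda^3/\kappa^2$. ∎

## 5 Rotation property

We can now prove the main result. Expectations of functions of $X$ refer to the true density $p$.

**Theorem 5.1**
Assume (1).

(i) Under (P) there is a set $S$ of at most

$$s=C\tau^{-2}R^{10}\ln^5(R/h) \tag{7}$$

inputs, depending on both mixtures, and there are orthogonal matrices $O(x_S)$ and $O$ such that

$$E|a(X)-O(X_S)\,\hat a(X)|^2\le300R^{5/2}h, \tag{8}$$

$$E|a(X_V)-O\,\hat a(X_V)|^2\le300R^{5/2}h, \tag{9}$$

where $V$ is the complement of $S$.

(ii) Under (G) there is an orthogonal matrix $O$ such that

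$$E|a(X)-O\,\hat a(X)|^2\le12R^{3/2}h . \tag{10}$$

**Proof.** We begin with (ii). We may assume that $f_j$ is the density of $\mathcal N(\mu_j,I)$. For $q=p$ and $\hat q=\hat p$, the operator $D$ of Lemma 3.2 has kernel $\sum_j\nu_j\sqrt{f_j(x)f_j(y)}$. Therefore

$$\|D\|_{\rm HS}^2=\sum_{j,l}\nu_j\nu_l\,e^{-|\mu_j-\mu_l|^2/4}=Z(0),$$

where $Z$ is the density, with respect to $\mathcal N(0,I)$, of the signed measure

$$\sum_{j,l}\nu_j\nu_l\,\mathcal N\big((\mu_j-\mu_l)/\sqrt2,\,I\big).$$

This measure is the image of $(p-\hat p)\otimes(p-\hat p)$ under the map $(x,y)\mapsto(x-y)/\sqrt2$. Hence $E|Z(\gamma)|\le h^2$ for a standard normal $\gamma$. Since $Z$ is an exponential sum with $R^2$ terms, Lemma 3.1 gives $\|D\|_{\rm HS}^2\le8R^2h^2$. The rank of $D$ is at most $R$, so $\|D\|_{\rm tr}\le\sqrt8R^{3/2}h$. Lemma 3.2 now gives (10).

For (i), we first work in a single cluster and write $\nu$ for $\nu_{\mathcal K}$. Take $S$ from Lemma 4.2 with $\eta=1/(C_1R^3\ln R)$, where $C_1$ is a large absolute constant. Let $V$ be its complement. For configurations $x,y$ of the inputs in $V$, put $f(x)=(f_j(x))_{j\le r}$ and

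$$b(x,y)=\nu\sqrt{f(x)f(y)}\in\mathbb R^r .$$

*Step 1: exchanging coordinates.* Fix $x,y$ and write $b=b(x,y)$. Let $\sigma_n$, $n\in V$, be independent uniform signs. Put $(z_n,z'_n)=(x_n,y_n)$ if $\sigma_n=1$, and $(z_n,z'_n)=(y_n,x_n)$ otherwise. Define

$$\xi=\sum_{n\in V}\sigma_n\ell_n,\qquad \ell_n=\tfrac12\ln\big(1+u_n(x_n)\big)-\tfrac12\ln\big(1+u_n(y_n)\big).$$

With the scalar $t=\sqrt{f_1(z)/f_1(z')}$ we have $\nu f(z)=t\,be^{\xi}$ and $\nu f(z')=t^{-1}be^{-\xi}$. Consequently

$$\|\nu f(z)\|_S\,\|\nu f(z')\|_S=\|be^\xi\|_S\,\|be^{-\xi}\|_S . \tag{11}$$

*Step 2: removing $\xi$.* The logarithmic series gives $[\ell_n]_S\le2\eta$. By John's theorem, some Euclidean norm on $\mathbb R^r$ lies between $[\cdot]_S$ and $\sqrt R\,[\cdot]_S$. We apply Theorem 3.3 in this norm with $\beta=2\eta\sqrt R$. If $C_1$ is large enough, we obtain a centred normal vector $\gamma$ with

$$\Pr\{[\xi-\gamma]_S>1\}\le1/(16R^4).$$

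Let $G$ be the set of values of $\gamma$ given which the event $[\xi-\gamma]_S\le1$ has conditional probability at least $1/2$. Then $\Pr\{\gamma\notin G\}\le1/(8R^4)$.

Choose a linear functional $\phi$ of norm one with $\phi(b)=\|b\|_S$, and put

$$Z(v)=\phi(be^{v})\,\phi(be^{-v}),\qquad v\in\mathbb R^r .$$

This is an exponential sum with at most $R^2$ terms, and $Z(0)=\|b\|_S^2$. If $[\xi-\gamma]_S\le1$, then $[e^{\pm(\gamma-\xi)}]_S\le e$, and so $|Z(\gamma)|\le e^2\|be^\xi\|_S\|be^{-\xi}\|_S$. Lemma 3.1, the definition of $G$ and (11) give

$$\|b(x,y)\|_S^2\le16e^2R^2\,E_\sigma\{\|\nu f(z)\|_S\,\|\nu f(z')\|_S\}.$$

For fixed $\sigma$ the map $(x,y)\mapsto(z,z')$ is a bijection. Also $\sum_z\|\nu f(z)\|_S=\|\nu\|_{\rm all}$ by (3). Summing over $x$ and $y$, we obtain

$$\sum_{x,y}\|b(x,y)\|_S^2\le16e^2R^2\|\nu\|_{\rm all}^2 . \tag{12}$$

*Step 3: passing to the trace norm.* Let $D_{\mathcal K}(x_S)$ be the matrix, indexed by $x$ and $y$, with entries

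$$\sum_{j\le r}\nu_jf_j(x_S)\sqrt{f_j(x)f_j(y)}=\langle f(x_S),b(x,y)\rangle .$$

Take an Auerbach basis $v_1,\dots,v_r$ for $\|\cdot\|_S$, so that the basis vectors and the coordinate functionals all have norm one. Write $b(x,y)=\sum_i\beta_i(x,y)v_i$.

Each matrix $\beta_i$ is a linear combination of the rank-one matrices $\sqrt{f_j(x)f_j(y)}$, so its rank is at most $R$. Its entries satisfy $|\beta_i(x,y)|\le\|b(x,y)\|_S$. Hence (12) gives $\|\beta_i\|_{\rm tr}\le4eR^{3/2}\|\nu\|_{\rm all}$. Since $\sum_{x_S}|\langle f(x_S),v_i\rangle|\le1$, it follows that

$$\sum_{x_S}\|D_{\mathcal K}(x_S)\|_{\rm tr}\le4eR^{5/2}\|\nu_{\mathcal K}\|_{\rm all}. \tag{13}$$

*Step 4: combining the clusters.* Enlarging $S$ replaces each matrix in (13) by its diagonal blocks, which does not increase the sum of trace norms. We may therefore let $S$ be the union of the sets chosen for all clusters. Since the squared cluster sizes sum to at most $R^2$, this union satisfies (7). For $D(x_S)=\sum_{\mathcal K}D_{\mathcal K}(x_S)$, inequalities (4) and (13) give

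$$\sum_{x_S}\|D(x_S)\|_{\rm tr}\le24eR^{5/2}h .$$

The matrix $D(x_S)$ is the operator of Lemma 3.2 for $q=p(x_S,\cdot)$ and $\hat q=\hat p(x_S,\cdot)$. Applying the lemma for each $x_S$ and summing, we obtain (8). The matrix $\sum_{x_S}D(x_S)$ is the corresponding operator for the marginals on $V$, which gives (9). ∎

## 6 Estimated and discrete transforms with bounded information loss

To pass from amplitudes to Shannon information we use a standard comparison of the Kullback–Leibler and Hellinger distances (cf. [5]). Put

$$\psi(t)=4t\,[2+\ln^+(M/t)],\qquad t>0 .$$

**Lemma 6.1**
Let $W$ be a function of $X$. If $E|a(X)-v(W)|^2\le t$ for some vector function $v$, then $L(W)\le\psi(t)$.

**Proof.** Put $w_m=w(m|X)$ and $q_m=v_m(W)^2+t/M$. Among functions of $W$, the conditional mean of $w_m$ minimizes the expected divergence below. Hence

$$L(W)\le E\sum_{m\le M}\Big[w_m\ln\frac{w_m}{q_m}-w_m+q_m\Big].$$

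We use the elementary inequality $x\ln x-x+1\le(2+\ln^+x)(\sqrt x-1)^2$ with $x=w_m/q_m\le M/t$. It remains to note that $E\sum_m(\sqrt{w_m}-\sqrt{q_m})^2\le4t$. ∎

Under (P), let $\varrho$ and $\hat\varrho$ be the largest true and nominal losses caused by deleting at most $s$ inputs, with $s$ as in (7). They are small if the inputs are redundant. They are also small if each input is sufficiently weak, because conditional independence gives $\varrho\le s\max_nI(X_n;\mathcal M)$, and similarly for $\hat\varrho$.

**Theorem 6.2**
Assume (1), and let $Y=\mathbf T(X)$ be any measurable transform. Under (P), with the set $S$ of Theorem 5.1,

$$L(Y,X_S)\le\psi\big(2\hat L(Y)+CR^{5/2}h\big), \tag{14}$$

$$L(Y)\le\psi\big(4[\hat L(Y)+\varrho+\hat\varrho]+CR^{5/2}h\big). \tag{15}$$

Under (G),

$$L(Y)\le\psi\big(2\hat L(Y)+CR^{3/2}h\big). \tag{16}$$

By (2), the same bounds hold for every classification problem that shares the true components.

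**Proof.** Let $\hat v(Y)$ be the vector of square roots of the posterior probabilities given $Y$ in the estimated model. The squared Hellinger distance does not exceed the Kullback–Leibler divergence, so $|\hat a(X)-\hat v(Y)|^2$ has mean at most $\hat L(Y)$ under $\hat p$. It takes values in $[0,2]$, so its mean under $p$ is at most $\hat L(Y)+h$.

Inequality (14) follows from (8) and Lemma 6.1 with $v=O(X_S)\hat v(Y)$. Inequality (16) follows from (10) in the same way. For (15) we write

$$\begin{aligned}|a(X)-O\hat v(Y)|\le{}&|a(X)-a(X_V)|+|a(X_V)-O\hat a(X_V)|\\&+|\hat a(X_V)-\hat a(X)|+|\hat a(X)-\hat v(Y)| .\end{aligned}$$

The mean squares of the four terms are at most $\varrho$, $300R^{5/2}h$, $\hat\varrho+h$ and $\hat L(Y)+h$. Lemma 6.1 completes the proof. ∎

We can now treat the hybrid scheme itself. Theorem 5.1 of [10], applied within the estimated model, states that the condition

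$$\big|\mathrm T_m(x)-\ln[\hat w(m|x)+\hat w(m)\delta]\big|<\epsilon\qquad\text{for all } x,m \tag{17}$$

implies $\hat L(Y)<\delta+2\epsilon$. The discrete transforms constructed in [10] are designed to satisfy this condition.

**Corollary 6.3**
Let the true components satisfy (P), and let $\hat M\ge M$. Let $\hat p$ maximize the likelihood of $k\ge2$ independent unlabelled samples among all mixtures of $\hat M$ components satisfying (P). Put

$$d=\hat MN/\tau,\qquad h=C\sqrt{d\ln(dk)/k},$$

and suppose that $h\le1/2$. With probability at least $1-1/k$ there is a set $S$, of size at most (7), such that every transform satisfying (17) obeys

$$L(Y,X_S)\le\psi\big(2\delta+4\epsilon+CR^{5/2}h\big).$$

On the same event, (14) and (15) hold for all transforms.

**Proof.** It suffices to verify (1), which we do by the usual bracketing argument (cf. [8]). Round every weight and univariate probability of a candidate mixture up to a multiple of $1/\lceil4dk\rceil$. The resulting function $\bar p$ dominates the candidate and has total mass at most $1+1/k$. The number $J$ of such functions satisfies $\ln J\le Cd\ln(dk)$.

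By Markov's inequality, the likelihood of a fixed $\bar p$ reaches that of $p$ with probability at most $(\sum_x\sqrt{\bar pp})^k$. Hence, with probability at least $1-1/k$, the function $\bar p$ obtained from $\hat p$ satisfies

$$\sum_x(\sqrt{\bar p}-\sqrt p)^2\le\frac{1+2\ln(kJ)}{k}.$$

The Cauchy–Schwarz inequality and $\|\bar p-\hat p\|_1\le1/k$ give (1). ∎

As an example, let $Y$ consist of the estimated amplitudes rounded to multiples of $1/k$. It takes at most $(k+1)^{\hat M}$ values, and Lemma 6.1 gives $\hat L(Y)\le C\hat Mk^{-2}\ln k$. For fixed $R$ and $\tau$, and $N\le k$, we obtain on the same event

$$L(Y,X_S)=O\big(\sqrt{N/k}\,\ln^{3/2}k\big),\qquad |S|=O(\ln^5k). \tag{18}$$

The exponent of $k$ does not depend on the number of components.

## 7 Lower bounds

Let $U$ be the uniform distribution on $\{-1,1\}^N$. For a sign vector $\sigma$ and $0<t\le1/4$, let $p_\sigma$ be the equal mixture of

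$$f_\pm(x)=2^{-N}\prod_n(1\pm\theta\sigma_nx_n),\qquad\theta=\sqrt{t/N}.$$

These components satisfy (P) with $\tau=1/4$. Write $2^Nf_\pm=g_0\pm g_1$, where $g_0$ collects the terms of even degree and $g_1$ those of odd degree. By orthogonality of the monomials,

$$E_U(g_0-1)^2\le\cosh t-1\le t^2,\qquad E_U(g_1-\theta\langle\sigma,X\rangle)^2\le\sinh t-t\le t^3 . \tag{19}$$

For a function $W$ of $X$, put $\bar g_i=E_U\{g_i|W\}$. The posterior mean of the sign $\mathcal M=\pm1$ given $W$ is $\bar g_1/\bar g_0$. A random sign with mean $v$ has divergence between $v^2/2$ and $v^2$ from a uniform sign. Therefore

$$\tfrac12E_U\{\bar g_1^2/\bar g_0\}\le I(W;\mathcal M)\le E_U\{\bar g_1^2/\bar g_0\}. \tag{20}$$

The Cauchy–Schwarz inequality gives

$$E_U\frac{g_1^2}{g_0}\ge\frac{(E_U\,g_1\langle\sigma,X\rangle)^2}{E_U\,g_0\langle\sigma,X\rangle^2}\ge\frac t{1+t}\ge\frac{4t}5,\qquad\text{so}\quad I(X;\mathcal M)\ge\frac{2t}5 . \tag{21}$$

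**Proposition 7.1**
Let $M$ be even and let $N\ge M$ be a power of two. Let $\hat p=U$ have one component, so that a constant transform has nominal loss zero. There is a mixture $p$ of $M$ components, satisfying (P) with $\tau=1/4$, such that

$$\|p-\hat p\|_1\le t\sqrt{2/M},\qquad L(X_S)\ge t/5\quad\text{whenever }|S|\le N/6 .$$

For $M=2$, the left side of (8) is at least $t/10$ for all such $S$ and all choices of $O(x_S)$.

**Proof.** Let $p$ be the average of $p_\sigma$ over $M/2$ rows $\sigma$ of a Hadamard matrix. The densities with respect to $U$ of two components from different rows have inner product $(1-\theta^4)^{N/2}\le1$. Thus (19) gives $E_U(2^Np-1)^2\le2t^2/M$, which proves the first bound.

Conditioning on the row and using (21), we get $I(X;\mathcal M)\ge2t/5$. By conditional independence, $I(X_S;\mathcal M)\le|S|\theta^2\le t/6$. This proves the second bound.

For $M=2$, the posterior mean of $\mathcal M$ is $a_1^2-a_2^2$, a 2-Lipschitz function of $a$ on the unit ball. By (20) and (21), its mean squared distance from any function of $X_S$ is at least $4t/5-t/3$. Since $\hat a$ is constant, the last assertion follows. ∎

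As $N$ can be arbitrarily large, the order of (8) in $h$ is optimal, and so is that of (14) up to the logarithm in $\psi$. The proposition also shows that a power of $R$ is necessary in (14).

We next show that, for $\ln^6k\le N\le k$ and large $k$, no other unsupervised design improves on (18) by more than logarithmic factors, unless its output length is proportional to $N$. The bound on $\operatorname{tr}\Gamma$ in the proof is familiar from estimation under communication constraints (cf. [3]).

**Theorem 7.2**
There is an absolute constant $c>0$ with the following property. Let $k\ge N$. Let any rule assign to $k$ unlabelled samples a transform $Y=\mathbf T(X)$ of $\{-1,1\}^N$ with at most $e^{cN}$ values. Then there is a two-component mixture, satisfying (P) with $\tau=1/4$, for which

$$E\min_{|S|\le cN}L(Y,X_S)\ge c\sqrt{N/k},$$

where the expectation is over the samples.

**Proof.** Take $p_\sigma$ with a uniformly random $\sigma$ and $t=\sqrt{N/k}/100$. Let $S$ attain the minimum, and put $W=(Y,X_S)$. Let $\Gamma$ be the covariance matrix of $E_U\{X|W\}$ under $U$. Then $0\preceq\Gamma\preceq I$. Since the inputs are independent under $U$,

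$$\operatorname{tr}\Gamma\le2\sum_nI_U(X_n;W)\le2H_U(W)\le4cN .$$

We have $|\bar g_1|\le\bar g_0$. Separating the cases $\bar g_0\ge1/2$ and $\bar g_0<1/2$, we get $\bar g_1^2/\bar g_0\le2\bar g_1^2+2(\bar g_0-1)^2$. Hence, by (19) and (20),

$$I(W;\mathcal M)\le\frac{4t}N\,\sigma^T\Gamma\sigma+3t^2 . \tag{22}$$

For a fixed $\Gamma$ and a uniform $\sigma$, comparison with a standard normal vector gives

$$E\exp(\sigma^T\Gamma\sigma/4)\le\det(I-\Gamma/2)^{-1/2}\le\exp(\operatorname{tr}\Gamma/2).$$

The variational formula for the Kullback–Leibler divergence therefore yields $E\,\sigma^T\Gamma\sigma\le4I(\sigma;\Gamma)+8cN$.

By (19), the samples carry at most $kt^2=10^{-4}N$ nats about $\sigma$. The set $S$ adds at most $NH_2(c)$, where $H_2$ is the binary entropy. For small $c$, the expectation of (22) is thus at most $t/5$. By (21) the expected loss is at least $t/5$, and some $\sigma$ attains this bound. ∎

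Finally, two examples explain the restrictions in the product case.

*The exceptional inputs are necessary.* Let $\mathcal M$ be a uniform sign. Let one input agree with $\mathcal M$ with probability $3/4$, and let all others be independent uniform signs. Then $p=U$, and a single component fits it exactly. The resulting layer loses all the information unless that one input is appended. Unlabelled data cannot reveal which input it is.

*Their number must depend on $\tau$.* Let the $N$ inputs be Bernoulli variables with mean $t/N$ under one component and $3t/N$ under another of equal weight. Let $\hat p$ be the single component with mean $2t/N$. Taylor's formula gives $\|p-\hat p\|_1\le2t^2$. For small $t$, exactly one input equals one with probability about $2t$, and the posterior is then close to $(1/4,3/4)$. Hence $I(X;\mathcal M)$ is at least a constant times $t$, while $I(X_S;\mathcal M)\to0$ if $|S|=o(N)$. Without a lower bound on the probabilities, the loss can therefore be of order $\sqrt h$.

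## 8 Concluding remarks

For the two families considered here, the fault tolerance of a probabilistic neural layer does not require its neurons to represent the true components. An accurate density determines the amplitude vector up to a rotation, which in the product case depends on the exceptional inputs. Any bound on the nominal loss of a discretization then becomes a bound on the true loss, at the cost of a logarithmic factor and a term linear in the density error.

Some limitations remain. The set $S$ depends on the unknown mixture, so a designer without labels has to rely on (15). Corollary 6.3 concerns an estimate whose likelihood is at least that of the true mixture, and the EM algorithm need not find one. We have not tried to optimize the powers of $R$ in (7) and (8). It also remains to determine the exact order of the loss in $h$ for product components with arbitrarily rare symbols.
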